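\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist[enumerate]{label=(\roman*)}

\title{Residuals for the Fr\'echet Mean and the Cost of Checking\\
Object-Valued Time Series Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a model for the conditional Fr\'echet mean of an object-valued time series has residuals, that is, vectors whose expectation vanishes exactly when the forecast is correct. The answer governs the power of every diagnostic test. Consider $\phi$-mixing series with finitely many values in a metric space, and departures of fixed size that depend on one of $N$ comparably frequent regimes. If a residual exists at the forecast, $O(\sqrt N)$ observations suffice to detect the departure. If none exists, then for each $\epsilon>0$ there is a fixed size of departure for which every test needs $N^{1-\epsilon}$ observations in the worst case. In a locally compact Hadamard space with extendable geodesics, residuals exist exactly where the tangent cone is Euclidean. On a closed Riemannian manifold they exist nowhere. With $n\ge N$ bounded observations, the smallest detectable excess prediction risk has order $\sqrt N/n$ on Hadamard manifolds. Up to logarithms, it is $N/n$ at the singular points of phylogenetic tree space and $\sqrt{N/n}$ on spheres. The first rate is attained by a residual test that has finite-sample level for given forecasts and needs no resampling.
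\end{abstract}

\section{Introduction}
Time series of covariance matrices, probability distributions, directions and trees arise in finance, demography and biology. Treating such observations as random objects in a metric space allows one method to serve many data types. The conditional Fr\'echet mean then takes the place of the conditional expectation \citep{petersen2019}, and autoregressive models are now available for several kinds of objects \citep{zhang2022,zhu2023,bulte2024}.

A fitted model should be checked. Since \citet{box1970}, this has been done by looking for structure in the residuals, and distance covariance has been used for the purpose by \citet{davis2018}. For objects, \citet{jiang2024} developed a test of serial independence from the distance covariance of \citet{lyons2013}. They left its extension to diagnostic checking open, and identified the definition of residuals as the obstacle. Independence testing has advanced since then \citep{li2026,tan2026}, and \citet{song2026} test for effects in global Fr\'echet regression. Independence, however, is more than a model for the mean asserts, since conditional heteroscedasticity is compatible with a correct forecast. In Euclidean and Hilbert spaces the appropriate tool is the martingale difference divergence \citep{shao2014,lee2020}, and it again begins by subtracting a mean.

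This paper asks whether the missing subtraction is an inconvenience or a real obstruction. We require of a residual only that its expectation vanish if and only if the forecast is a Fr\'echet mean. Our results are as follows.

First, at each point of each separable metric space, the existence of a residual is equivalent to a cancellation property of Fr\'echet means, and also to the existence of a U-statistic that characterizes a correct forecast. It is further equivalent to a gap in sample size. For finite-valued mixing series with $N$ comparably frequent regimes, departures of fixed size can be detected from $O(\sqrt N)$ observations when a residual exists. Otherwise no exponent below one works for all fixed sizes, so checking the model is almost as expensive as estimating all $N$ conditional laws.

Second, we relate this dichotomy to geometry. In locally compact Hadamard spaces with extendable geodesics, a residual exists exactly at the points whose tangent cone is Euclidean. On a complete Riemannian manifold, none exists at a point that has a cut point. Among the metrics used by \citet{jiang2024}, the affine-invariant and $2$-Wasserstein metrics have residuals everywhere, whereas the $1$-Wasserstein and Kolmogorov--Smirnov metrics do not.

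Third, for bounded mixing data and $n\ge N$ we find three minimax detection boundaries for the excess prediction risk:
\[
\frac{\sqrt N}{n}\ \text{ on Hadamard manifolds},\qquad
\frac Nn\ \text{ at singular points of tree space},\qquad
\sqrt{\frac Nn}\ \text{ on spheres}.
\]
The last two hold up to logarithms. Their lower bounds hold both for independent regression data and for autoregressions with no covariates. The first is attained by an explicit test, which remains asymptotically valid as $N\to\infty$ when parameters are estimated at the root-$n$ rate from an earlier stretch of data. Throughout, the hypothesis concerns the conditional Fr\'echet mean only. Models that specify the whole conditional law are a different problem.

Several ingredients have a history. Our residuals are the identification functions of forecast evaluation \citep{gneiting2011}, and the link between such functions and linear level sets is familiar there \citep{frongillo2015}. That Fr\'echet means can stick to singular points, or degenerate on spheres, was found in work on central limit theorems \citep{hotz2013,huckemann2015,eltzner2019}. The Euclidean rate $\sqrt N/n$ is classical \citep{ingster2003}. \citet{juditsky2002} and \citet{blanchard2018} showed in Gaussian models that inequality constraints can be nearly as hard to test as to estimate, and we use their method of matching moments, which goes back to \citet{lepski1999}. To our knowledge, the equivalence between residuals and fast testing, its geometric description, and the detection boundaries in singular and positively curved spaces are new.

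We use the following notation. The space $(\Omega,d)$ is a separable metric space, $\delta_x$ is the point mass at $x$, and $\mathcal P$ is the set of finitely supported laws on $\Omega$. Inner products and norms are written $\ip\cdot\cdot$ and $|\cdot|$. Total variation distance takes values in $[0,1]$. The constants $c,C>0$ do not depend on $n$ or $N$.

Section \ref{sec:pre} defines residuals and the testing problem. Section \ref{sec:exist} gives the dichotomy and its geometry. Section \ref{sec:test} presents the test and the detection boundaries. Section \ref{sec:app} applies the results to common object spaces, and Section \ref{sec:con} concludes. Proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Fr\'echet means and residuals}
For a law $P$ with bounded support, let
\[
F_P(z)=\int d^2(z,x)\dd P(x),\qquad \ex(o,P)=F_P(o)-\inf_{z\in\Omega}F_P(z).
\]
The point $o$ is a Fr\'echet mean of $P$ if the excess risk $\ex(o,P)$ is zero. Uniqueness is not assumed. Write $\cN_o=\{P\in\mathcal P:\ex(o,P)=0\}$.

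\begin{defn}[Residual]
A residual at $o$ is a map $R$ from $\Omega$ into a real vector space such that, for every $P\in\mathcal P$, we have $\int R\dd P=0$ if and only if $P\in\cN_o$.
\end{defn}

In a Hilbert space one takes $R(x)=x-o$. The definition imposes no continuity and no bound on dimension, so nonexistence is a strong conclusion.

\begin{defn}[Cancellation]
Cancellation holds at $o$ if, whenever $P\in\cN_o$, $Q\in\mathcal P$ and $(1-\lambda)P+\lambda Q\in\cN_o$ for some $\lambda\in(0,1)$, we have $Q\in\cN_o$.
\end{defn}

In words, if $o$ is a mean of a pooled population and of one of its two parts, it must be a mean of the other part. The next notion measures the failure of this property.

\begin{defn}[Exit Segment]
An exit segment at $o$ is a family of laws $P_s=(1+sf)P_0$, $s\in[-1,1]$, with $P_0\in\mathcal P$, $|f|\le1$ and $\int f\dd P_0=0$, such that $P_s\in\cN_o$ if and only if $s\le0$. It has order $q$ if $\ex(o,P_s)\ge cs^q$ for some $c>0$ and all $s\in(0,1]$.
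\end{defn}

We take geometric terms from \citet{bridson1999}. A Hadamard space is a complete CAT(0) space. Its tangent cone $\cT$ at $o$ is the Euclidean cone over the space of directions. For $u,y\in\cT$ we write $\ip uy=|u||y|\cos\angle(u,y)$, so that the squared distance in $\cT$ is $|u|^2+|y|^2-2\ip uy$. The vector $\log_ox\in\cT$ has length $d(o,x)$ and points along the geodesic to $x$. We call $\Omega$ \emph{conical at} $o$ if $\log_o$ maps some ball about $o$ isometrically onto a ball of $\cT$. This holds at every point of a locally finite piecewise Euclidean CAT(0) complex.

\subsection{The testing problem}
We observe $(W_t,X_t)$, $t=1,\dots,n$. Here $X_t\in\Omega$, and the regime $W_t\in\{1,\dots,N\}$ is known before $X_t$. For example, $W_t$ may record which cell of a partition contains $(X_{t-1},\dots,X_{t-p})$, or a covariate. The number $N$ measures the variety of departures under examination, and it typically grows exponentially with the number of lags. Let $\cF_t=\sigma(X_s,W_{s+1}:s\le t)$, let $\pi_w=\PP(W_t=w)$, and let $P^w$ be the law of $X_t$ given $W_t=w$.

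The dichotomy already appears for the simplest model, the constant forecast $o$:
\[
H_0:\ o\text{ is almost surely a Fr\'echet mean of }X_t\text{ given }\cF_{t-1}
\qquad\text{versus}\qquad H_a(\delta):\ \Delta\ge\delta,
\]
where
\[
\Delta=\sum_w\pi_w\,\ex(o,P^w)=\E d^2(o,X_t)-\inf_g\E d^2(g(W_t),X_t)
\]
is the prediction risk lost by ignoring the regime. General forecasts are treated in Section \ref{sec:restest}.

\begin{ass}\label{ass}
The sequence $(W_t,X_t)_{t\in\mathbb Z}$ is strictly stationary, $1/(2N)\le\pi_w\le2/N$ for all $w$, and its $\phi$-mixing coefficients satisfy $1+\sum_{k\ge1}\phi(k)^{1/2}\le\kappa$.
\end{ass}

Fix a bounded Borel set $S\subset\Omega$ and $\kappa\ge1$, and consider all series that satisfy Assumption \ref{ass} with $X_t\in S$. We call $\delta$ \emph{detectable} if some test has maximal type I error under $H_0$ plus maximal type II error under $H_a(\delta)$ at most $1/4$. Let $\delta_n(N)$ be the infimum of the detectable values, and let $n^*(N,\delta)$ be the least $n$ for which $\delta$ is detectable.

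\section{Existence of residuals}\label{sec:exist}
Our first theorem needs no geometric assumption.

\begin{thm}\label{thm:dich}
For every $o\in\Omega$, the following statements are equivalent.
\begin{enumerate}
\item Cancellation holds at $o$.
\item There is a residual at $o$.
\item There are $k\ge1$ and $h:\Omega^k\to\mathbb R$ such that, for $P\in\mathcal P$, $\int h\dd P^{\otimes k}=0$ if and only if $P\in\cN_o$.
\item For every finite $S$, $\kappa\ge1$ and $\delta>0$, we have $n^*(N,\delta)=O(\sqrt N)$ as $N\to\infty$.
\item There is $\gamma<1$ such that $n^*(N,\delta)=O(N^\gamma)$ for every finite $S$, $\kappa\ge1$ and $\delta>0$.
\end{enumerate}
If they fail, there is a finite $S$ with the following property. For each $\epsilon>0$ there is $\delta>0$ such that $n^*(N,\delta)\ge N^{1-\epsilon}$ for all large $N$, even if the pairs $(W_t,X_t)$ are known to be i.i.d.
\end{thm}

The lower bound applies to all tests, whatever their form. Thus no procedure that avoids residuals can recover their efficiency.

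\begin{rem}
Strong negative type decides whether distance covariance characterizes independence \citep{lyons2013}. Cancellation has a similar role for means. Suppose it fails at $o$, and let $P_s$ be an exit segment, which exists by Lemma \ref{lem:exit}. Let $W$ be a fair coin, with $X=o$ on heads and $X\sim P_s$ on tails. The two conditional laws share a Fr\'echet mean exactly when $s\le0$. The expectation of a U-statistic in i.i.d.\ copies of $(W,X)$ is a polynomial in $s$, so it cannot vanish exactly on $[-1,0]$. Hence such a space has no martingale difference divergence of U-statistic form.
\end{rem}

The next theorem decides the question in the main classes of spaces.

\begin{thm}\label{thm:geo}
\begin{enumerate}
\item Let $\Omega$ be a locally compact Hadamard space with more than one point, in which every geodesic segment extends to a line. There is a residual at $o$ if and only if $\cT$ is isometric to a Euclidean space, and then $\log_o$ is one. If $\cT$ is not Euclidean and $\Omega$ is conical at $o$, every ball about $o$ supports an exit segment of order $2$.
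\item Let $\Omega$ be a complete connected Riemannian manifold. If $o$ has a cut point, there is an exit segment of order $2$ at $o$. This applies to every point of a closed manifold of positive dimension.
\item Let $\Omega$ be geodesic. If there are $x_1,x_2,x_3$ with $d(o,x_i)=r>0$ and $d(x_i,x_j)=2r$ for $i\ne j$, there is an exit segment of order $2$ at $o$.
\item There is an exit segment of order $1$ at every point of the sphere $\mathbb S^m$, $m\ge1$, with its geodesic distance. There is also one at some point of the $2$-Wasserstein space over $\mathbb R^m$, $m\ge2$.
\end{enumerate}
At a point with an exit segment there is no residual.
\end{thm}

\section{Test statistics and detection boundaries}\label{sec:test}
\subsection{A test based on residuals}\label{sec:restest}
In this subsection $\cF_t$ may be any filtration for which $W_t$ is $\cF_{t-1}$-measurable. Let $R_t$ be $\cF_t$-measurable residuals in a separable Hilbert space, with $|R_t|\le D$. For a forecast $g_t$ on a Hadamard manifold, $R_t$ is $\log_{g_t}X_t$ expressed in a global orthonormal frame. A correct model makes $\E(R_t\mid\cF_{t-1})=0$.

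Let $n\ge3$, $\ell=\lfloor n/3\rfloor$ and $v=D^2\ell^2/N$, and define
\[
A_w=\sum_{t=1}^{\ell}R_t\mathbf 1(W_t=w),\qquad
T_n=\sum_{t=n-\ell+1}^n\ip{A_{W_t}}{R_t},\qquad
V_n=\sum_{t=n-\ell+1}^n|A_{W_t}|^2 .
\]
The statistic $T_n$ measures whether residuals in the same regime point the same way in the first and last thirds of the sample. We reject at level $\alpha\in(0,1)$ when
\[
M_n=\Big(1+\frac{V_n}{v}\Big)^{-1/2}\exp\Big\{\frac{T_n^2}{2D^2(V_n+v)}\Big\}\ge\frac1\alpha .
\]
Here $T_n$ is a split-sample version \citep{kim2024} of the statistic of \citet{zheng1996}, and the calibration is the method of mixtures \citep{delapena2004}.

\begin{thm}\label{thm:test}
\begin{enumerate}
\item If $\E(R_t\mid\cF_{t-1})=0$ for all $t$, then $\PP(M_n\ge1/\alpha)\le\alpha$. Neither stationarity nor mixing is needed.
\item Suppose $(W_t,R_t)$ satisfies Assumption \ref{ass}, and let $\sigma^2=\E|\E(R_t\mid W_t)|^2$. There is $C_\alpha$, depending only on $\alpha$, such that $\PP(M_n\ge1/\alpha)\ge1-\alpha$ whenever $\sigma^2\ge C_\alpha\kappa D^2\sqrt N/n$.
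\end{enumerate}
\end{thm}

Estimation of parameters requires no correction when $N$ is large.

\begin{cor}\label{cor:fit}
Let $(W_t,\xi_t)$ satisfy Assumption \ref{ass} with fixed $\kappa$, where $\xi_t$ is $\cF_t$-measurable. Let $R_t(\theta)=r(\theta,\xi_t)$, where $r$ is a fixed measurable map with $|r|\le D$ that is uniformly Lipschitz in the Euclidean parameter $\theta$. Let $\hat\theta$ be computed from the data at times $t\le-\ell$, and compute $M_n$ from $R_t(\hat\theta)$. Let $n,N\to\infty$.
\begin{enumerate}
\item If $\E\{R_t(\theta_0)\mid\cF_{t-1}\}=0$ and $\hat\theta-\theta_0=O_p(n^{-1/2})$, then $\limsup\PP(M_n\ge1/\alpha)\le\alpha$.
\item If $nN^{-1/2}\inf_\theta\E|\E\{R_t(\theta)\mid W_t\}|^2\to\infty$, then $\PP(M_n\ge1/\alpha)\to1$.
\end{enumerate}
\end{cor}

\subsection{Detection boundaries}
We now quantify the loss caused by an exit segment.

\begin{thm}\label{thm:lower}
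Suppose $S$ supports an exit segment of order $q$ at $o$. There are $c>0$ and $N_0$ such that, for $n\ge N\ge N_0$, the value
\[
\delta=c\,(N/n)^{q/2}(\log N)^{-3q}
\]
is not detectable. This is true within each of the following classes.
\begin{enumerate}[label=(\Roman*)]
\item The pairs $(W_t,X_t)$ are i.i.d.\ and $W_t$ is uniform.
\item The series $X_t$ is a Markov chain of order $p=O(\log N)$, the regime is a certain known function of $(X_{t-p},\dots,X_{t-1})$, and Assumption \ref{ass} holds with $\kappa=5p$.
\end{enumerate}
It remains true if $o$ is required to be a Fr\'echet mean of the marginal law of $X_t$.
\end{thm}

By the last sentence, $o$ is a best constant forecast under the alternatives used. The bound therefore also applies when the constant in $H_0$ is unspecified.

\begin{thm}\label{thm:rates}
Fix $\kappa\ge1$, and let $n\ge N$ with $N$ sufficiently large. In (i) and (ii), let $\Omega$ be as in Theorem \ref{thm:geo}(i), and let $S$ be the closed ball of radius $r>0$ about $o$.
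\begin{enumerate}
\item If $\cT$ is Euclidean, in particular on a Hadamard manifold, then with an absolute constant $C$,
\[
r^2\sqrt N/n\le\delta_n(N)\le C\kappa r^2\sqrt N/n .
\]
\item If $\cT$ is not Euclidean and $\Omega$ is conical at $o$, then
\[
c\,(N/n)(\log N)^{-6}\le\delta_n(N)\le C\,(N/n)\log n .
\]
\item If $\Omega=S=\mathbb S^m$ with $m\ge1$, then
\[
c\,(N/n)^{1/2}(\log N)^{-3}\le\delta_n(N)\le C\,(N/n)^{1/2}(\log n)^{1/2}.
\]
\end{enumerate}
\end{thm}

The constants in (i) do not depend on the dimension or the curvature. The tests that attain (ii) and (iii) learn a forecast for each regime and compare its loss with that of $o$. In those spaces, no diagnostic improves on fitting the larger model by more than logarithmic factors.

\section{Applications}\label{sec:app}
\subsection{Functional data and covariance matrices}
On a convex subset of a Hilbert space, $R(x)=x-o$ satisfies $\ex(o,P)=|\int R\dd P|^2$. Theorem \ref{thm:test} therefore gives the rate $\sqrt N/n$ for bounded data. This covers curves in $L_2$, and covariance matrices with the Frobenius, log-Euclidean or Cholesky metric. The affine-invariant metric makes the positive definite matrices a Hadamard manifold, so Theorem \ref{thm:rates}(i) applies. For the Bures--Wasserstein metric on positive definite matrices, the equation that characterizes the barycenter \citep{bhatia2019} says that $R(x)=(o^{1/2}xo^{1/2})^{1/2}-o$ is a residual. Positive curvature alone is thus no obstruction.

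\subsection{Distributions}
With the $2$-Wasserstein metric, distributions on $[0,1]$ form a convex set of quantile functions in $L_2$, and residuals exist. Theorem \ref{thm:geo}(iv) shows that this does not extend to all distributions in the plane.

Now let $G_0$ be the uniform distribution function. Let $b_1,b_2,b_3\ge0$ be translates of a nonzero $1$-Lipschitz function, with disjoint supports in $(0,1)$. The distribution functions $G_0+b_i$ satisfy the condition of Theorem \ref{thm:geo}(iii) at $G_0$ for the $1$-Wasserstein metric. The functions $G_0+b_i-\sum_{j\ne i}b_j$ satisfy it for the Kolmogorov--Smirnov metric. Neither metric has a residual at $G_0$. The choice of metric on one set of objects can therefore nearly square the sample size needed to check a model.

\subsection{Trees and directions}
The tree space of \citet{billera2001} is a locally compact Hadamard space with extendable geodesics, and it is conical everywhere. Theorem \ref{thm:rates}(i) applies at binary trees, and Theorem \ref{thm:rates}(ii) applies at trees with an unresolved vertex. Spheres, tori and rotation groups have no residual at any point. On these manifolds the vectors $\log_oX_t$ can be centered although $o$ is not a Fr\'echet mean. Our examples there use widely dispersed laws, and they say nothing about data known to lie in a small ball.

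\section{Conclusion}\label{sec:con}
Whether a conditional Fr\'echet mean can be checked much more cheaply than it can be estimated depends on the existence of residuals. Under our mixing and balance assumptions, and for finite-valued series, this is an exact dichotomy in every metric space. In smooth nonpositively curved spaces the Euclidean detection boundary survives. At conical singularities and on spheres it is replaced by polynomially larger ones.

We have not determined the logarithmic factors in Theorem \ref{thm:rates}(ii) and (iii). For a general closed manifold we obtain only the lower bound $N/n$ up to logarithms, and we do not know whether the spherical rate always holds.

\appendix
\section{Auxiliary Lemmas}
\begin{lem}\label{lem:exit}
The set $\cN_o$ is convex, and $\ex(o,\cdot)$ is continuous on the laws supported by a given finite set. Cancellation fails at $o$ if and only if there is an exit segment at $o$.
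\end{lem}
\begin{proof}
For laws on a finite set $S$, we have $\ex(o,P)=\sup_z\{F_P(o)-F_P(z)\}$, where $z$ may be restricted to $d(o,z)\le2\max_{x\in S}d(o,x)$. This is a supremum of linear functions with bounded coefficients, so it is convex and Lipschitz.

Suppose $P$ and $Q$ violate cancellation. Then $(1-\lambda)P+\lambda Q\in\cN_o$ exactly for $\lambda\in[0,\lambda_*]$, with $0<\lambda_*<1$. Put
\begin{equation}\label{eq:seg}
P_s=(1-\lambda_*)P+\lambda_*Q+s\min(\lambda_*,1-\lambda_*)(Q-P).
\end{equation}
Since $P_1$ and $P_{-1}$ are nonnegative, $P_s=(1+sf)P_0$ with $|f|\le1$, and this is an exit segment. Conversely, an exit segment violates cancellation because $P_0=(P_{-1}+P_1)/2$.
\end{proof}

The next construction uses Chebyshev extrapolation, as in \citet{juditsky2002} and \citet{wu2019}.

\begin{lem}\label{lem:prior}
Let $L\ge2$ and $h_L=1/(4L^2)$. There are laws $\Lambda_0$ on $[-1,0]$ and $\Lambda_1$ on $[-1,0]\cup\{h_L\}$ with the same first $L$ moments, such that $\Lambda_1\{h_L\}\ge3/8$ and $\Lambda_1\{-1\}\ge1/2$.
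\end{lem}
\begin{proof}
Let $x_i=\{\cos(i\pi/L)-1\}/2$ for $0\le i\le L$. Lagrange interpolation gives numbers $c_i$ of sign $(-1)^i$ such that $g(h_L)=\sum_ic_ig(x_i)$ for every polynomial $g$ of degree at most $L$. In particular $\sum_ic_i=1$. Take for $g(x)$ the Chebyshev polynomial of degree $L$ evaluated at $1+2x$. Then $g(x_i)=(-1)^i$, so
\[
\sum_i|c_i|=\cosh\{2L\,\mathrm{arsinh}\sqrt{h_L}\}\le\cosh1 .
\]
Thus $K=\sum_ic_i^+\le4/3$. The laws $K^{-1}\sum_ic_i^+\delta_{x_i}$ and $K^{-1}(\delta_{h_L}+\sum_ic_i^-\delta_{x_i})$ have the same first $L$ moments. Average each of them with $\delta_{-1}$.
\end{proof}

\begin{lem}\label{lem:stack}
Let $P_s$ be an exit segment at $o$ and let $a\in(0,1]$. Draw $\theta_1,\dots,\theta_N$ independently from $\Lambda_i$. Given $\theta$ and the past, let $X_t$ have law $P_{a\theta_w}$ when $W_t=w$.
\begin{enumerate}
\item Generate a finite path, obtaining each $W_t$ from earlier observations and independent randomness by a rule that does not involve $\theta$. Suppose that, for every $\theta$, the probability that some regime occurs more than $k$ times is at most $\eta$. The total variation distance between the laws of the path for $i=0$ and $i=1$ is at most $\eta$ if $k\le L$, and at most $\eta+N4^{-L}$ if $ka^2\le L/(16e)$.
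\item Suppose instead that, for every $\theta$, the series is stationary with $\pi_w\ge1/(2N)$. For $i=0$, $H_0$ always holds. For $i=1$, with probability tending to one as $N\to\infty$, we have $\Delta\ge\ex(o,P_{ah_L})/8$ and the marginal law of $X_t$ belongs to $\cN_o$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Give regime $w$ a list of i.i.d.\ draws from $P_{a\theta_w}$, and let $X_t$ be the first unused entry in list $W_t$. This generates the path. After averaging over $\theta$ the lists are independent. The first $k$ entries of a list have density
\[
\sum_{J\subset\{1,\dots,k\}}a^{|J|}\int\vartheta^{|J|}\dd\Lambda_i(\vartheta)\prod_{j\in J}f(x_j)
\]
with respect to $P_0^{\otimes k}$. The two densities coincide if $k\le L$. In general the products are orthogonal in $L_2(P_0^{\otimes k})$ and have norm at most one. If $ka^2\le L/(16e)$, the squared $L_2$ distance between the densities is therefore at most
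\[
4\sum_{j>L}\binom kja^{2j}\le4\sum_{j>L}(eka^2/j)^j\le16^{-L}.
\]
So the first $k$ entries of all lists can be coupled to agree with probability at least $1-N4^{-L}$. Use the same independent randomness for the two paths. When the entries agree, the paths agree unless a regime occurs more than $k$ times in the first path.

(ii) For $i=0$ all conditional laws belong to $\cN_o$. For $i=1$, Chebyshev's inequality shows that with probability $1-O(1/N)$ at least $N/4$ coordinates equal $h_L$ and at least $N/4$ equal $-1$. The first group gives the bound on $\Delta$. The marginal law is $P_s$ with $s=a\sum_w\pi_w\theta_w\le a(h_L-1/8)<0$.
\end{proof}

We use two standard facts on mixing \citep{bradley2005}. The maximal correlation at lag $k$ is at most $2\phi(k)^{1/2}$. The joint law of two stretches that are $k$ steps apart is within $\phi(k)$ of the product law in total variation. Under Assumption \ref{ass}, monotonicity gives $\phi(k)\le\kappa^2/k^2$, and every square integrable $g$ satisfies
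\begin{equation}\label{eq:var}
\Var\sum_{t=1}^{j}g(W_t,X_t)\le4\kappa j\,\E g^2(W_1,X_1).
\end{equation}

\begin{lem}\label{lem:mom}
Let $(W_t,R_t)$ satisfy Assumption \ref{ass} with $D=1$, and put $u=\ell\sigma^2/\sqrt N$. If the two blocks in $T_n$ are replaced by independent copies, then
\[
\tfrac12u\sqrt v\le\E T_n\le2u\sqrt v,\qquad
\E V_n\le(8\kappa+4u)v,\qquad
\Var\,T_n\le32\kappa(\kappa+u)v .
\]
\end{lem}
\begin{proof}
Let $\mu_w=\E(R_t\mid W_t=w)$. The first claim follows from $\E T_n=\ell^2\sum_w\pi_w^2|\mu_w|^2$ and $\ell^2\sigma^2/N=u\sqrt v$. Applying \eqref{eq:var} to each coordinate gives $\E|A_w|^2\le4\kappa\ell\pi_w+\ell^2\pi_w^2|\mu_w|^2$. Hence
\[
\E V_n=\ell\sum_w\pi_w\E|A_w|^2\le(8\kappa+4\ell\sigma^2/N)v\le(8\kappa+4u)v .
\]
Condition on the first block. By \eqref{eq:var}, the conditional variance of $T_n$ has expectation at most $4\kappa\E V_n$. The conditional mean is $\ell\sum_{t\le\ell}\pi_{W_t}\ip{\mu_{W_t}}{R_t}$, whose variance is at most $4\kappa\ell^3\sum_w\pi_w^3|\mu_w|^2\le16\kappa uv$. Adding the two bounds proves the last claim.
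\end{proof}

\begin{lem}\label{lem:cone}
Let $\Omega$ be as in Theorem \ref{thm:geo}(i). For a law $Q$ on $\cT$ with bounded support, put $H_Q(y)=\int\ip uy\dd Q(u)$.
\begin{enumerate}
\item The cone $\cT$ is a Hadamard space with compact unit sphere, and $\log_o$ is $1$-Lipschitz and onto. Each $u\in\cT$ has an opposite $u'$, meaning that $|u'|=|u|$ and $\ip u{u'}=-|u|^2$. For all $y$, we have $\ip uy+\ip{u'}y\le0$.
\item The point $o$ is a Fr\'echet mean of a boundedly supported law on $\Omega$ if and only if its image $Q$ under $\log_o$ satisfies $H_Q\le0$ on $\cT$.
\item If $Q$ is finitely supported and has Fr\'echet mean $b$ in $\cT$, then $H_Q(y)\le\ip by$ for all $y$, with equality at $y=b$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Closed balls of $\Omega$ are compact by the Hopf--Rinow theorem, and angles at $o$ are continuous \citep[I.3.7, II.3.3]{bridson1999}. Since geodesics extend, the space of directions is a continuous image of the unit sphere about $o$, and so it is compact. Thus $\cT$ is complete, and it is CAT(0) by \citet[II.3.19]{bridson1999}. Extension of geodesics gives surjectivity and opposites. The CAT(0) law of cosines gives the Lipschitz bound. The last inequality follows from $\angle(u,y)+\angle(y,u')\ge\pi$.

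(ii) The Fr\'echet function is convex along geodesics. By the first variation formula \citep[II.3.6]{bridson1999} and dominated convergence, its right derivative at $o$ in a unit direction $y$ is $-2H_Q(y)$.

(iii) For a unit vector $y$, we have $\ip uy=\lim_{t\to\infty}\{t-d_{\cT}(u,ty)\}$, which is a concave Lipschitz function of $u$. Jensen's inequality in Hadamard spaces \citep[Theorem 6.2]{sturm2003} gives the bound. The function $t\mapsto t^2|b|^2-2tH_Q(b)$ differs from $F_Q(tb)$ by a constant, so it is minimized over $t\ge0$ at $t=1$. This gives the equality.
\end{proof}

\section{Technical Proofs}
\noindent\textbf{Proof of Theorem \ref{thm:dich}}

(i)$\Rightarrow$(ii). Take the space of finitely supported signed measures modulo the linear span of $\cN_o$, and let $R(x)$ be the class of $\delta_x$. Then $\int R\dd Q=0$ means that $Q$ lies in this span. Suppose $Q\in\mathcal P$ does. By convexity, $Q=(1+b)P'-bP$ with $P,P'\in\cN_o$ and $b\ge0$. Then $P'=(bP+Q)/(1+b)$. Either $b=0$ or cancellation applies, and in both cases $Q\in\cN_o$.

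(ii)$\Rightarrow$(iii). Choose any inner product on the vector space and let $h(x,y)=\ip{R(x)}{R(y)}$. Then $\int h\dd P^{\otimes2}=|\int R\dd P|^2$.

(iii)$\Rightarrow$(i). Along an exit segment, $\int h\dd P_s^{\otimes k}$ would be a nonzero polynomial in $s$ that vanishes on $[-1,0]$. So there is no exit segment, and Lemma \ref{lem:exit} applies.

(ii)$\Rightarrow$(iv). Give the span of $R(S)$ a Euclidean norm. Under $H_0$, the vectors $R_t=R(X_t)$ are bounded martingale differences. Let $B$ be the maximum of $\ex(o,\cdot)$ over laws on $S$. We may assume $B\ge\delta$, since otherwise $H_a(\delta)$ is empty. By compactness, there is $\eta>0$ such that $|\int R\dd P|\ge\eta$ for all laws $P$ on $S$ with $\ex(o,P)\ge\delta/2$. If $\Delta\ge\delta$, the regimes with $\ex(o,P^w)\ge\delta/2$ have total probability at least $\delta/(2B)$. Hence $\sigma^2\ge\eta^2\delta/(2B)$. Now apply Theorem \ref{thm:test}, which is proved independently below, with $\alpha=1/8$.

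(iv)$\Rightarrow$(v) is immediate. It remains to prove the final assertion when (i) fails, since that assertion contradicts (v). Take an exit segment and let $S$ be the support of $P_0$. Let the $W_t$ be i.i.d.\ uniform. Fix $L\ge\max(2,1/\epsilon)$, and put $a=1$ and $k=L$. If $n\le N^{1-\epsilon}$, the probability that some regime occurs more than $L$ times is at most $N(n/N)^{L+1}\le N^{-\epsilon}$. By Lemma \ref{lem:stack}, the errors of every test against $H_a(\delta)$, with $\delta=\ex(o,P_{h_L})/8$, sum to at least $1-o(1)$.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:geo}}

The last sentence follows from Lemma \ref{lem:exit} and Theorem \ref{thm:dich}.

(i) Suppose first that $\ip uy+\ip{u'}y=0$ for all $y$ and all opposite pairs $u,u'$. Applying Lemma \ref{lem:cone}(iii) to $y$ and to an opposite of $y$ gives $H_Q(y)=\ip by$. Therefore
\[
\iint\ip uy\dd Q(u)\dd Q(y)=H_Q(b)=|b|^2\ge0
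\]
for every finitely supported law $Q$. A negative coefficient of $u$ can be replaced by a positive coefficient of $u'$, so the kernel $\ip\cdot\cdot$ is positive semidefinite. Hence $\cT$ embeds in a Hilbert space, preserving $\ip\cdot\cdot$ and distances. The image is convex because $\cT$ is geodesic, and it is closed under positive multiples and negation. It is thus a linear subspace, of finite dimension since its unit sphere is compact. By Lemma \ref{lem:cone}(ii), $\log_o$ is a residual.

Otherwise $\ip uy+\ip{u'}y<0$ for some $u,u',y$, and $\cT$ is not Euclidean. Let
\[
P^*=\tfrac12(\delta_u+\delta_{u'}),\qquad Q=\eta P^*+(1-\eta)\delta_y .
\]
The Fr\'echet mean $b$ of $Q$ tends to $y$ as $\eta\to0$, because Fr\'echet means in a Hadamard space are Lipschitz in the $1$-Wasserstein distance \citep[Theorem 6.3]{sturm2003}. Fix $\eta\in(0,1)$ with $H_{P^*}(b)<0$, and let $b'$ be opposite to $b$. Define
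\[
P_0=\tfrac12(Q+\delta_{b'}),\qquad P_s=P_0+\tfrac12s\eta(P_0-P^*),\quad -1\le s\le1 .
\]
These are laws because $P_0\ge\eta P^*/2$. By Lemma \ref{lem:cone}, we have $H_{P^*}\le0$, $H_{P_0}\le0$ and $H_{P_0}(b)=0$. For $s\le0$, the law $P_s$ is a mixture of $P_0$ and $P^*$, so $H_{P_s}\le0$. For $s>0$, we have $H_{P_s}(b/|b|)=cs$ with $c>0$. Choosing one preimage under $\log_o$ for each support point gives an exit segment in $\Omega$.

If $\Omega$ is conical at $o$, first dilate the support points into an arbitrarily small ball on which $\log_o$ is an isometry. The vector $cs\,b/|b|$ lies in this ball, since $cs$ is at most the largest length of a support point. Its preimage $z$ satisfies $F_{P_s}(o)-F_{P_s}(z)=c^2s^2$, so the order is $2$.

(ii) Let $\gamma$ be a unit speed geodesic with $\gamma(0)=o$ and cut point $\gamma(t_0)$. Then $o$ is the cut point of $\gamma(t_0)$ along the reversed geodesic \citep[Chapter 13]{docarmo1992}. Fix $a>0$ smaller than the injectivity radius at $o$. We have $d(\gamma(-a),\gamma(t_0))<a+t_0$, so some $b\in(0,t_0)$ satisfies $d_0:=d(\gamma(-a),\gamma(b))<a+b$. Let
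\[
Q=\frac{b\,\delta_{\gamma(-a)}+a\,\delta_{\gamma(b)}}{a+b}.
\]
Both atoms avoid the cut locus of $o$, so $F_Q$ is smooth near $o$, and its gradient at $o$ is zero. Moreover $F_Q(o)=ab$. A point on a shortest geodesic between the atoms achieves the smaller value $ab\,d_0^2/(a+b)^2$.

The ratio $\rho(z)=\{F_Q(z)-F_Q(o)\}/d^2(o,z)$ is continuous for $z\ne o$, is bounded near $o$, and tends to $1$ if $d(o,z)\to\infty$. Its infimum $\rho_*$ is therefore finite and negative. Put $\lambda_*=1/(1-\rho_*)$ and $Q_\lambda=(1-\lambda)\delta_o+\lambda Q$. Then
\[
F_{Q_\lambda}(o)-F_{Q_\lambda}(z)=d^2(o,z)\Big[\frac{\lambda-\lambda_*}{\lambda_*}-\lambda\{\rho(z)-\rho_*\}\Big].
\]
Hence $Q_\lambda\in\cN_o$ if and only if $\lambda\le\lambda_*$.

If $\rho_*$ is attained, then $\ex(o,Q_\lambda)\ge c(\lambda-\lambda_*)$. If not, a minimizing sequence tends to $o$, and $2\rho_*$ is the least eigenvalue of the Hessian of $F_Q$ at $o$. Along the geodesic in a corresponding eigendirection, $\rho=\rho_*+c_3t+O(t^2)$. Since $\rho\ge\rho_*$ for both signs of $t$, we have $c_3=0$. Taking $t^2$ to be a small multiple of $\lambda-\lambda_*$ gives $\ex(o,Q_\lambda)\ge c(\lambda-\lambda_*)^2$ for $\lambda>\lambda_*$. In either case \eqref{eq:seg} gives an exit segment of order $2$.

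(iii) Let $P_s$ give weights $(1+s)/2$, $(1-s)/4$, $(1-s)/4$ to $x_1,x_2,x_3$. A midpoint of two points is a Fr\'echet mean of the uniform law on them. For $s\le0$, the law $P_s$ is a mixture of the laws $(\delta_{x_i}+\delta_{x_j})/2$ with $i\ne j$, so $P_s\in\cN_o$. For $s>0$, let $z$ lie on a geodesic from $o$ to $x_1$, with $d(o,z)=sr$. Then
\[
F_{P_s}(z)\le\tfrac12r^2\{(1+s)(1-s)^2+(1-s)(1+s)^2\}=F_{P_s}(o)-r^2s^2 .
\]

(iv) On the sphere we may take $o=(m+1)^{-1/2}(1,\dots,1)$. Let $P_s$ give weight $(1\mp s/2)/(2m+2)$ to each signed coordinate vector $\pm\mathbf e_i$. With $\vartheta_i=\arcsin z_i$, we have $d(z,\pm\mathbf e_i)=\pi/2\mp\vartheta_i$. Hence
\[
F_{P_s}(z)=\frac{\pi^2}4+\frac1{m+1}\sum_{i=1}^{m+1}(\vartheta_i^2-2b\vartheta_i),\qquad b=-\frac{\pi s}4 .
\]
Let $s\le0$, so that $b\in[0,\pi/4]$. In minimizing $F_{P_s}$ we may assume that all $\vartheta_i\ge0$. As a function of $y=\sin^2\vartheta$, the summand has derivative $2(\vartheta-b)/\sin2\vartheta$. This increases on $(0,\pi/2)$, because
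\[
\sin2\vartheta-2(\vartheta-b)\cos2\vartheta>0 .
\]
For $\vartheta<\pi/4$ the inequality follows from $\tan2\vartheta>2\vartheta$, and for $\vartheta\ge\pi/4$ it follows from $\vartheta\ge b$. The summand is thus convex in $y$. Since $\sum_iy_i=1$, Jensen's inequality shows that $o$ is a minimizer. For $s>0$,
\[
\ex(o,P_s)\ge F_{P_s}(o)-F_{P_s}(-o)=\pi s\arcsin\{(m+1)^{-1/2}\}.
\]

In Wasserstein space we use the known fact that a critical point need not be a barycenter \citep{alvarez2016}. Work in a coordinate plane, and write $\nu_y=(\delta_y+\delta_{-y})/2$. Let $Q_\lambda$ give weights $(p_1,p_2,p_3)=(1-\lambda,\lambda/2,\lambda/2)$ to $o=\nu_{(1,0)}$, $\nu_{(1,2)}$ and $\nu_{(1,-2)}$. Then $F_{Q_\lambda}(o)=4\lambda$. By gluing optimal couplings and minimizing over the center,
\[
\inf F_{Q_\lambda}=\min\E\sum_{i<j}p_ip_j|Y_i-Y_j|^2,
\]
where the minimum is over couplings $(Y_1,Y_2,Y_3)$ of the three measures. Each choice of signs, averaged with its negative, is such a coupling. The minimum is therefore the least of the values for the sign patterns, which are $4\lambda$, $6\lambda-5\lambda^2$ and $8\lambda-4\lambda^2$. Thus $\ex(o,Q_\lambda)=5\lambda(\lambda-2/5)^+$, and \eqref{eq:seg} has order $1$.\qed

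\medskip
\noindent\textbf{Proof of Theorem \ref{thm:test}}

By scaling, let $D=1$.

(i) Each term of $T_n$ is a martingale difference bounded by the predictable quantity $|A_{W_t}|$. Hoeffding's lemma gives $\E\exp(\lambda T_n-\lambda^2V_n/2)\le1$ for every real $\lambda$. Integrating over $\lambda\sim N(0,1/v)$ gives $\E M_n\le1$, and Markov's inequality applies.

(ii) Put $u=\ell\sigma^2/\sqrt N$. The hypothesis gives $\ell\ge u\ge C_\alpha\kappa/5$. Making the blocks independent changes probabilities by at most $\kappa^2/\ell^2$, which is at most $\alpha/3$ for large $C_\alpha$. For independent blocks and large $C_\alpha$, Lemma \ref{lem:mom} gives
\[
\PP(T_n<u\sqrt v/4)\le\frac{512\kappa(\kappa+u)}{u^2}\le\frac\alpha3,\qquad
\PP\Big(1+\frac{V_n}v>\frac{39u}\alpha\Big)\le\frac\alpha3 .
\]
Outside these events, $M_n\ge\{\alpha/(39u)\}^{1/2}\exp(\alpha u/1248)$. This exceeds $1/\alpha$ when $C_\alpha$ is large.\qed

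\medskip
\noindent\textbf{Proof of Corollary \ref{cor:fit}}

Let $D=1$. At a cost of $2\kappa^2/\ell^2\to0$ in total variation, we may treat $\hat\theta$ and the two blocks as independent, and condition on $\hat\theta=\theta$. Part (ii) then follows from Theorem \ref{thm:test}(ii), applied with arbitrarily small levels.

For (i), it suffices to treat deterministic sequences with $|\theta-\theta_0|=O(n^{-1/2})$. Write $R_t=R_t(\theta_0)$ and $B_t=R_t(\theta)-R_t$, so that $|B_t|\le\varepsilon=O(n^{-1/2})$. Regard $T_n$ as a bilinear form in the residuals of the two blocks, and note that $\varepsilon^2(\kappa+\ell/\sqrt N)\to0$. Applying Lemma \ref{lem:mom} to $B_t/\varepsilon$, for which $u\le\ell/\sqrt N$, gives
\[
\E V_n(B)=o(v),\qquad \E T_n(B,B)^2=o(v).
\]
Given the block that carries $B$, each of $T_n(B,R)$ and $T_n(R,B)$ is a sum of martingale differences. Each therefore has second moment at most $\E V_n(B)$. Also $V_n^{1/2}$ is a seminorm in the residuals. Replacing $\theta_0$ by $\theta$ thus changes $(T_n/\sqrt v,\sqrt{V_n/v})$ by $o_p(1)$. This pair is tight by Lemma \ref{lem:mom}, and $M_n$ is a continuous function of it. Hence $M_n(\theta)=M_n(\theta_0)+o_p(1)$, and Theorem \ref{thm:test}(i), at levels decreasing to $\alpha$, finishes the proof.\qed

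\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}}

We apply Lemma \ref{lem:stack} with $L=\lceil\log_2N\rceil$ and $a=c_1\sqrt{N/n}/L$, where $c_1>0$ is a small constant.

\emph{The regimes.} In case (I), take $W_t$ i.i.d.\ uniform and set $p=1$. In case (II), let $\lambda$ be the largest atom of $P_0$. We have $\lambda<1$, because $f$ is centered and not zero. Put $p=\lceil\log(4N)/\log(1/\lambda)\rceil=O(L)$, so that the atoms of $P_0^{\otimes p}$ are at most $1/(4N)$. List the words of length $p$, and cut the list where the cumulative mass first reaches each multiple of $1/N$. This gives $N$ cells with masses in $[3/(4N),5/(4N)]$. Let $W_t$ be the cell of $(X_{t-p},\dots,X_{t-1})$.

Choose $c_1$ so that $a\le1/(4p)$. Given any past, the law of the next $p$ values lies between $\frac34P_0^{\otimes p}$ and $\frac43P_0^{\otimes p}$. The chain therefore has a unique stationary law, and $1/(2N)\le\pi_w\le2/N$. By Doeblin's argument, the total variation distance from stationarity shrinks by a factor of at least two every $p$ steps. Hence $\phi(j)\le2^{-\lfloor(j-1)/p\rfloor}$, and Assumption \ref{ass} holds with $\kappa=5p$.

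The stationary law depends on $\theta$. To apply Lemma \ref{lem:stack}(i), start the chain from a fixed word $pL$ steps before time $1$. This changes the law of the observed data by at most $2^{-L}$. For large $N$ the whole path has at most $2n$ steps.

\emph{The number of visits.} Let $C_w$ count the occurrences of regime $w$, and let $C_{w,j}$ count those at times congruent to $j$ modulo $p$. Within a residue class, each time after the first is a visit with conditional probability at most $2/N$, given the earlier ones. By convexity,
\[
\E2^{C_w/p}\le\max_j\E2^{C_{w,j}}\le2\exp\{4n/(pN)\}.
\]
Take $k=\lceil6n/N\rceil+2pL$. Markov's inequality and a union bound give $\PP(\max_wC_w>k)\le2N4^{-L}\le2/N$.

\emph{Conclusion.} Since $n\ge N$, we have $k\le C(n/N)L^2$, so $ka^2\le L/(16e)$ for small $c_1$. By Lemma \ref{lem:stack}(i), the two mixtures of stationary laws are $O(1/N)$ apart in total variation. By Lemma \ref{lem:stack}(ii), the first is supported on $H_0$. The second gives probability $1-o(1)$ to series that have $o$ as a marginal Fr\'echet mean and satisfy
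\[
\Delta\ge c(ah_L)^q\ge c'(N/n)^{q/2}(\log N)^{-3q}.
\]
The errors of every test therefore sum to at least $1-o(1)$, uniformly in $n\ge N$.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:rates}}

The lower bounds in (ii) and (iii) follow from Theorems \ref{thm:geo} and \ref{thm:lower}(I).

(i) Put $R_t=\log_oX_t$, so that $|R_t|\le r$. By Lemma \ref{lem:cone}(ii), these are martingale differences under $H_0$. For a law $P$ on $S$, let $\mu=\int\log_o\dd P$. Since $\log_o$ is $1$-Lipschitz and preserves distances from $o$,
\[
F_P(z)-F_P(o)\ge|\log_oz|^2-2\ip\mu{\log_oz}\ge-|\mu|^2 .
\]
Hence $\sigma^2\ge\Delta$, and Theorem \ref{thm:test} with $\alpha=1/8$ gives the upper bound.

For the lower bound, take $x_+$ and $x_-$ at distance $r$ on either side of $o$ along a line. Use i.i.d.\ data with uniform regimes and $P^w\{x_\pm\}=(1\pm\theta_w)/2$. Then $\ex(o,P^w)=r^2\theta_w^2$. Compare $\theta=0$ with $\theta_w=a\varepsilon_w$, where the $\varepsilon_w$ are independent random signs and $a^2=\sqrt N/n$. With an independent copy $\varepsilon'$, the $\chi^2$ divergence satisfies
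\[
1+\chi^2=\E\Big(1+\frac{a^2}N\sum_w\varepsilon_w\varepsilon'_w\Big)^n\le\exp\Big(\frac{n^2a^4}{2N}\Big)=e^{1/2}.
\]
The total variation distance is below $1/2$, so $r^2\sqrt N/n$ is not detectable.

(ii) Let $D=2r$. We use the inductive mean of \citet{sturm2003}. If $x_1,x_2,\dots$ are the observations in one regime, let $y_0=o$, and let $y_j$ lie a fraction $1/j$ of the way from $y_{j-1}$ to $x_j$. These points stay in the convex set $S$. For every $z$, the CAT(0) inequality gives
\[
j\,d^2(y_j,z)\le(j-1)d^2(y_{j-1},z)+d^2(x_j,z)-(1-1/j)d^2(y_{j-1},x_j).
\]
Let $\hat g_t$ be the current point for regime $W_t$ before $X_t$ is seen. Summing over $j$ and over the regimes, we obtain for all $z_1,\dots,z_N$
\begin{equation}\label{eq:regret}
\sum_{t=1}^nd^2(\hat g_t,X_t)\le\sum_{t=1}^nd^2(z_{W_t},X_t)+D^2N(1+\log n).
\end{equation}
Reject when $G=\sum_t\{d^2(o,X_t)-d^2(\hat g_t,X_t)\}\ge2D^2\log8$.

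The Fr\'echet mean $b$ of a law $P$ on $S$ lies in $S$ and satisfies $F_P(z)-F_P(b)\ge d^2(z,b)$ \citep[Propositions 4.4 and 6.1]{sturm2003}. Under $H_0$, the $t$th term of $G$ therefore has conditional mean at most $-d^2(o,\hat g_t)$. Its absolute value is at most $2Dd(o,\hat g_t)$. Hoeffding's lemma gives $\E\exp\{G/(2D^2)\}\le1$, so the type I error is at most $1/8$.

Under the alternative, let $z_w$ be the mean of $P^w$ and put $Y_t=d^2(o,X_t)-d^2(z_{W_t},X_t)$. Then $\E Y_t=\Delta$ and $\E Y_t^2\le4D^2\E d^2(o,z_{W_t})\le4D^2\Delta$. By \eqref{eq:var} and \eqref{eq:regret},
\[
G\ge n\Delta/2-D^2N(1+\log n)
\]
with probability at least $1-64\kappa D^2/(n\Delta)$. The type II error is thus at most $1/8$ once $n\Delta\ge CD^2(N\log n+\kappa)$.

(iii) Take a $1/n$-net of the sphere with $K\le(Cn)^m$ points. For each of the $K^N$ maps $g$ from the regimes to the net, let $G_g=\sum_t\{d^2(o,X_t)-d^2(g(W_t),X_t)\}$. Under $H_0$, the terms have nonpositive conditional means and are bounded by $\pi^2$. By Azuma's inequality and a union bound, rejecting when
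\[
\max_gG_g\ge\pi^2\{2n\log(8K^N)\}^{1/2}
\]
has type I error at most $1/8$. Under the alternative, some $g$ has $\E G_g\ge n\Delta-2\pi$, and $\Var\,G_g\le4\kappa\pi^4n$ by \eqref{eq:var}. Chebyshev's inequality gives type II error at most $1/8$ once $\Delta\ge C\{(N\log n+\kappa)/n\}^{1/2}$.\qed

\end{document}
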